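# The Budget Threshold for Decentralized Pacing in Stochastic First-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to pace an advertising budget is to multiply the bid by the ratio of desired to actual spending. Hajiaghayi and Springer analyzed this rule for one advertiser with a deterministic cost function. We analyze a damped version when all $n$ advertisers run it against one another on i.i.d. first-price auctions, each observing only her own costs.

Measure money so that nobody can win more than one unit of value between two bid updates. We prove that if every budget is at least $C\log(n/\delta)/\epsilon^2$, then with probability $1-\delta$ every advertiser stays active for a $1-\epsilon$ fraction of the campaign and receives a $1-\epsilon$ fraction of her equilibrium utility. The rule needs no tuning, and values may be tied or correlated across advertisers. The earlier analyses of such dynamics that we know need budgets polynomial in $n$ for this conclusion.

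For constant $\delta$ and small $\epsilon$, the threshold is optimal up to a constant factor, even for a central allocator who knows the distribution. We also show that rules based on cost feedback cannot give this guarantee in terms of each advertiser's own budget, and that a constant damping factor tracks a slowly moving equilibrium.

## 1 Introduction

Most advertisers do not choose their own bids. They give a budget to a demand-side platform, which adjusts one multiplier per campaign in response to that campaign's spending. The advertiser expects two things of this service.

- **Smooth delivery:** the budget is spent at an even rate and lasts until nearly the end of the campaign.
- **Full value:** the campaign earns about what it would if every multiplier were at its market-clearing level from the start.

Hajiaghayi and Springer [14] study a simple controller that they report is used in industry: multiply the bid by desired spending divided by actual spending. For a cost function $Cb^k$, they find that it is stable when $0<k<2$ and unstable when $k>2$. They also report that providers regard some budgets as too small to pace, and push advertisers above a minimum threshold. They do not determine what that threshold should be.

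In a real market, the cost function is produced by random auctions and by other advertisers who are also adjusting their bids. It is noisy, it moves, and near a tie it is arbitrarily steep. We ask how large budgets must be for such a rule to serve *every* advertiser in this setting.

### 1.1 Main Ideas

We damp the ratio rule by averaging the observed cost with the target. For first-price auctions with value at most one per period, we prove the following.

- With i.i.d. auctions, the budget-weighted moments of the bid errors obey the bounds that hold for isolated advertisers with linear costs (Theorem 3.3).
- If all budgets are $\Omega(\log n/\epsilon^2)$, then with high probability every advertiser meets both goals up to $\epsilon$ (Theorem 3.5). She can fall further behind schedule only in periods when she bids her full value.
- No online algorithm improves the order of this threshold (Theorem 4.2).
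- Small advertisers who learn from their own costs can impose an unavoidable loss on a much larger one (Theorem 4.3). This gives a reason for a market-wide minimum budget.

The proof starts from a property of first-price auctions: an impression can only pass from its equilibrium winner to someone whose bid is at least as inflated, relative to equilibrium. Competition therefore moves spending in the direction that corrects errors. We turn this into a bound on every moment of the errors, and a moment of order $\log n$ controls the worst advertiser.

Section 2 gives the model and related work. Section 3 presents and analyzes the algorithm. Section 4 treats changing markets and budgets below the threshold. The lower bounds are proved in the appendix.

## 2 Background and Related Work

### 2.1 Problem Statement

There are $n$ advertisers and $T$ periods. Advertiser $i$ has budget $B_i$ and per-period target $\rho_i=B_i/T$. We write $B=\min_iB_i$.

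In period $t$ she submits a bid $b_i(t)\in(0,1]$, which multiplies her value in every auction of that period. She pays $c_i(t)$ and receives value $c_i(t)/b_i(t)$. We choose units so that this value is always at most $1$. Typically a period is a single auction. We assume $B_i\le T$, since nobody can spend more. An advertiser *exits* when less than one unit of her budget remains. Her *utility* is the value she has received plus her unspent budget.

Costs are determined by a random *latent cost function* $F_t$. It maps a bid profile $b$ to the set $F_t(b)$ of possible cost vectors, each satisfying $0\le c_i\le b_i$. The set can have several elements because of ties, which the platform may break arbitrarily. Except in Section 4.1, the $F_t$ are i.i.d.

The main example is a *first-price auction* with $m$ slots, values $v_i$ and reserve price $r\ge0$. It chooses $x\in[0,1]^n$ with $\sum_ix_i\le m$ to maximize $\sum_ix_i(b_iv_i-r)$, and charges $c_i=x_ib_iv_i$. We use only the following property, verified in Lemma 3.1.

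**Definition 2.1.** A cost function $F$ is *superlinear* if, for all $c\in F(b)$, $c'\in F(b')$ and $\lambda>1$, the set $A=\{i:b_i'\ge\lambda b_i\}$ satisfies
$$\sum_{i\in A}c_i'\ \ge\ \sum_{i\in A}\frac{b_i'}{b_i}\,c_i. \tag{1}$$

For one advertiser this says that cost divided by bid is nondecreasing. It therefore includes monomials of every degree $k\ge1$.

A *pacing equilibrium* is a profile $b^*$, together with a measurable choice $c^*(t)\in F_t(b^*)$, such that
$$\mathbb E\,c_i^*(t)\le\rho_i,\qquad\text{with equality whenever } b_i^*<1 .$$
Advertiser $i$'s *equilibrium utility* is then $B_i/b_i^*$. Note that $b_i^*\ge\rho_i$.

We assume that an equilibrium exists. For first-price auctions this is standard: it is the optimality condition for minimizing the expected optimal value of the auction's objective minus $\sum_i\rho_i\ln b_i$ (see [1, 9]).

A *hindsight equilibrium* $\hat b$ is a pacing equilibrium for the empirical distribution of $F_1,\dots,F_T$. It gives utilities $B_i/\hat b_i$.

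Throughout, $C$ and $c_0$ denote positive absolute constants, which may change from line to line.

### 2.2 Related Work

The closest work is the PACE dynamics of Gao, Peysakhovich and Kroer [12]. With decreasing gain, our rule is PACE up to the treatment of the cap on bids, and we claim no novelty for the rule. They prove that the mean squared Euclidean error of the bids is $O(\log t/t)$, with a constant polynomial in $n$. Later work covers nonstationary inputs [15, 18], and Afiouni and Kroer [1] apply PACE to general bid-maximizing pay-your-bid mechanisms. However, the squared Euclidean error can be of order $n/B$ even without competition. A bound on it certifies accuracy $\epsilon$ for all advertisers only when $B=\Omega(n/\epsilon^2)$. We replace $n$ by $\log n$.

Borgs et al. [7] prove convergence of spending-based dynamics in perturbed first-price auctions, and Conitzer et al. [9] develop the corresponding equilibrium theory. Xie et al. [17] compute multi-slot equilibria offline by entropic smoothing. Our analysis is online and needs neither perturbation nor smoothing.

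A threshold of order $\log n/\epsilon^2$ is familiar from online resource allocation [3, 10]. It is also sufficient for the random-order Santa Claus problem [13]. Those algorithms use a central planner and guarantee the value of one objective. Here the advertisers learn separately, and each is compared with her own unknown equilibrium utility.

For second-price auctions, computing an equilibrium is PPAD-hard [8], and convergence is known under further conditions on the market [2, 5]. Gaitonde et al. [11] bound total liquid welfare without proving convergence. Second-price costs are not superlinear, and our results do not cover them.

Our use of convex potentials follows the analysis of balanced allocations [4, 16]. Lemma 3.2 is analogous to the complete accretivity of Bénilan and Crandall [6].

## 3 Optimal Bidding

We first bound the distance of all bids from equilibrium. We then convert that bound into guarantees on spending and utility.

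### 3.1 Pacing Algorithm

All advertisers use the same sequence of gains $\eta_t$.

> **Algorithm 1: Damped Ratio Pacing**
>
> **Input:** target $\rho_i$, gain $\eta_t$, bid $b_i(t)$, cost $c_i(t)$
>
> 1. $\bar c=(1-\eta_t)\rho_i+\eta_t\,c_i(t)$
> 2. **return** $b_i(t+1)=\min\{1,\ b_i(t)\,\rho_i/\bar c\}$

Apart from the cap, gain $1$ gives the rule of [14] with a fixed target. In this section we take
$$b_i(1)=1,\qquad \eta_t=\frac1{t+1}.$$
An equivalent form of the update is
$$\frac1{b_i(t+1)}=\max\Big\{1,\ \frac{1-\eta_t}{b_i(t)}+\frac{\eta_t}{\rho_i}\cdot\frac{c_i(t)}{b_i(t)}\Big\}. \tag{2}$$
In particular, bids remain in $[\rho_i,1]$. Until Section 3.5 we ignore exits.

| Setting | Outcome |
|---|---|
| i.i.d., $B\ge C\ln n/\epsilon^2$ | With high probability, Algorithm 1 gives everyone a $1-\epsilon$ fraction of equilibrium utility |
| i.i.d., $\ln n\le B\le c_0\ln n/\epsilon^2$ | In some market, no online algorithm does so |
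| Equilibrium log-bids move by at most $\nu$ per period, with $\nu T\ln n/B$ small | A constant gain gives long-run bid error $O\big((\nu T\ln n/B)^{1/3}\big)$ |

*Table 1: Summary for first-price auctions and large $n$.*

### 3.2 Linear Cost Function

For intuition, suppose the advertisers do not compete and $c_i(t)=u_i(t)b_i(t)$, where the $u_i(t)\in[0,1]$ are i.i.d. over time. While the cap is inactive, (2) makes $1/b_i(t)$ a running average of the numbers $u_i/\rho_i$.

An advertiser with $b_i^*<1$ has $\mathbb Eu_i\ge\rho_i$. By Bernstein's inequality, the relative error of her average has $L^p$ norm $O(\sigma_i(t))$, where
$$\sigma_i(t)=\sqrt{\frac p{\rho_it}}+\frac p{\rho_it}. \tag{3}$$
We will show that the same quantities bound the errors in every superlinear market.

### 3.3 General Cost Function

**Lemma 3.1.** *First-price auctions are superlinear, and so are their nonnegative combinations. These include batches of auctions and pay-your-bid position auctions.*

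*Proof.* Discard advertisers with zero value. Let $y_i=b_iv_i$ and $y_i'=b_i'v_i$, and let $x,x'$ be the allocations. Inequality (1) reads $\sum_Ax_i'y_i'\ge\sum_Ax_iy_i'$. Within $A$, the allocation $x'$ serves the largest $y_i'$ first. It therefore suffices to prove $\sum_Ax_i'\ge\sum_Ax_i$.

If this fails, some $i\in A$ has $x_i'<x_i$. Then $y_i'>y_i\ge r$ and $x_i'<1$, so $x'$ fills all $m$ slots. Hence some $j\notin A$ has $x_j'>x_j$. Optimality of $x'$ gives $y_j'\ge y_i'$, and optimality of $x$ gives $y_i\ge y_j$. Thus $y_j'/y_j\ge y_i'/y_i\ge\lambda$, contradicting $j\notin A$.

Inequality (1) is preserved by nonnegative combinations. A position auction with slot weights $q_1\ge q_2\ge\cdots$ combines the $m$-slot auctions with coefficients $q_m-q_{m+1}$. ∎

Superlinearity makes equilibrium bids unique. Suppose $b,b'$ were equilibria with $\lambda=\max_ib_i'/b_i>1$. The advertisers attaining the maximum would spend their targets under $b$, and together at least $\lambda$ times as much under $b'$, which is impossible.

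Write $z_i(t)=b_i^*/b_i(t)$, and let $\mathbb E_t$ denote expectation given the history before period $t$.

**Lemma 3.2.** *Suppose costs are superlinear. Let $\psi$ be continuous, nondecreasing and zero on $(0,1]$. In every period,*
$$\mathbb E_t\sum_i\psi(z_i)\,z_ic_i\le\sum_i\psi(z_i)\,\rho_i, \tag{4}$$
$$\mathbb E_t\sum_i\psi(1/z_i)\,c_i\ge\sum_i\psi(1/z_i)\,\rho_i/z_i. \tag{5}$$

*Proof.* Integrating (1) against $d\psi(\lambda)$ gives
$$\sum_i\psi(b_i'/b_i)\,c_i'\ge\sum_i\psi(b_i'/b_i)\,(b_i'/b_i)\,c_i.$$
For (4), take $b'=b^*$ and use $\mathbb E_tc_i^*\le\rho_i$. For (5), exchange the two profiles. If $\psi(1/z_i)>0$, then $b_i^*<b_i\le1$, so $\mathbb E_tc_i^*=\rho_i$. ∎

The lemma bounds no individual's cost. It applies only to sums in which all advertisers share the same test function $\psi$. This restriction determines the form of the potentials below.

### 3.4 Convergence Time Bound

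**Theorem 3.3.** *Suppose the costs are i.i.d. and superlinear, and all advertisers run Algorithm 1 with $b_i(1)=1$, $\eta_t=1/(t+1)$ and no exits.*

*(i) For every $p\ge2$ and $t\le T$, with $\sigma_i$ as in (3),*
$$\sum_iB_i\,\mathbb E\Big|\ln\frac{b_i(t)}{b_i^*}\Big|^p\ \le\ \sum_iB_i\,\big(C\sigma_i(t)\big)^p.$$

*(ii) Let $\delta\le1/2$ and $B\ge C\ln(n/\delta)$. With probability at least $1-\delta$, for all $i$ and all $t\le T$,*
$$\Big|\ln\frac{b_i(t)}{b_i^*}\Big|\le C\sqrt{\frac{\ln(n/\delta)}B}\,\Big(\frac Tt\Big)^{3/4}.$$

For example, if $B\ge1$, the budget-weighted mean squared error at time $T$ is $O(n/\sum_iB_i)$. This is the reciprocal of the *average* budget.

The proof rests on a one-period estimate, which we state for two regimes.

- *Stationary:* the setting of the theorem, with $\eta_0=1$, $\nu=0$ and $\kappa=1$.
- *Drifting:* the gain is a constant $\eta\le1/2$. The conditional law of $F_t$ given the past has an equilibrium $b^*(t)$, with $|\ln b_i^*(t+1)-\ln b_i^*(t)|\le\nu\le\eta/16$. Here $z_i(t)=b_i^*(t)/b_i(t)$ and $\kappa=1+2\nu/\eta$.

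Lemma 3.2 holds in both regimes, with the same proof. Set
$$a_i(t)=\eta_{t-1}/\rho_i,\qquad s_i=\ln(1+2a_i),\qquad \xi_i=\sqrt p\,\big(a_i^{1/2}+a_i^{2/3}\big).$$
We measure bids that are too low and too high by
$$Y_i=(z_i-\kappa-2a_i)_+,\qquad X_i=\Big(\ln\frac1{\kappa z_i}+s_i\Big)_+,$$
and define
$$\Phi=\sum_i\rho_iY_i^p,\qquad \Psi=\sum_i\rho_ie^{s_i}X_i^p .$$
Each error is shifted by a bound on that advertiser's own jump. The effect of a win can then be bounded by a test function common to all advertisers, even when their budgets differ greatly. Directly from the definitions,
$$|\ln z_i|\le(\kappa-1)+2a_i+\max\{X_i,Y_i\}. \tag{6}$$

**Lemma 3.4.** *In either regime, let $p\ge2$, $\gamma\in(0,1]$ and $\eta=\eta_t$. With $a_i$ and $\xi_i$ evaluated at time $t+1$,*
$$\mathbb E_t\Phi(t+1)\le e^{p\nu+\gamma p\eta}(1-\eta)^p\,\Phi(t)+\gamma p\eta\sum_i\rho_i\Big(C\sqrt{pa_i/\gamma}+Cpa_i\Big)^p, \tag{7}$$
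$$\mathbb E_t\Psi(t+1)\le(1-\eta)^{3p/4}\,\Psi(t)+p\eta\sum_i\rho_i(C\xi_i)^p. \tag{8}$$

*Proof.* We drop the index $i$. The quantities $a$ and $s$ are taken at time $t+1$, and $z$ and $c$ at time $t$. In both regimes,
$$e^\nu(1-\eta)\,a(t)\le a\le a(t). \tag{9}$$

*Low bids.* Put
$$J=\eta zc/\rho,\qquad D=(1-\eta)(z-\kappa)-\eta,\qquad \alpha=2e^{-\nu}a .$$
Since $zc\le1$, we have $0\le J\le a\le\alpha$. By (2),
$$z(t+1)\le\max\{1,\ e^\nu((1-\eta)z+J)\}.$$
Also $(1-\eta)\kappa+\eta=\kappa-2\nu\le e^{-\nu}\kappa$, because $\kappa\le2$. It follows that $Y(t+1)\le e^\nu(D-\alpha+J)_+$.

Let $x=(D-\alpha)_+$. Convexity and $J\le\alpha$ give
$$(D-\alpha+J)_+^p\le x^p+pJD_+^{p-1}.$$
The factor $D_+^{p-1}$ is the same nondecreasing function of $z$ for all advertisers, and it vanishes for $z\le1$. So (4) yields
$$e^{-p\nu}\,\mathbb E_t\Phi(t+1)\le\sum\rho\,\big[x^p+p\eta D_+^{p-1}\big].$$

Let $y=(D-\alpha+\eta)_+$. By (9), $x\le y\le(1-\eta)Y(t)$. Moreover,
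$$D_+^{p-1}\le x^{p-1}+p\alpha(x+\alpha)^{p-2},\qquad x^p+p\eta x^{p-1}\le y^p.$$
Each bracket is therefore at most $y^p+p\eta\cdot p\alpha(y+\alpha)^{p-2}$.

Put $y_0=\sqrt{ep\alpha/\gamma}+p\alpha$. For $y\ge y_0$,
$$p\alpha(y+\alpha)^{p-2}\le ep\alpha\,y^{p-2}\le\gamma y^p.$$
The left side is nondecreasing in $y$, so it is always at most $\gamma(y^p+y_0^p)$. This proves (7).

*High bids.* Now put
$$J=\frac{\eta c}{(1-\eta)\rho},\qquad D=\ln\frac1{\kappa z},\qquad h=\nu-\ln(1-\eta).$$
Since $\eta\le1/2$ and $a\ge\eta$, we have
$$0\le J\le2a,\qquad h\le2\eta\le2s,\qquad h\le\frac{\kappa\eta}{1-\eta}.$$
The update gives $X(t+1)\le(D+s+h-\ln(1+J))_+$.

Let $y=(D+s)_+$. We have $\ln(1+J)\le s$ and $e^s\ln(1+J)\ge J$. By convexity,
$$e^sX(t+1)^p\le e^s(y+h)^p-pJD_+^{p-1}.$$
Apply (5), using $1/z=\kappa e^D$ and the last bound on $h$. Since $(y+h)^p\le y^p+ph(y+2s)^{p-1}$, we obtain
$$\mathbb E_t\Psi(t+1)\le\sum\rho e^s\,[\,y^p+phR\,],\qquad R=(y+2s)^{p-1}-e^{D-s}D_+^{p-1}.$$

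Put $y_0=5\sqrt{ps}+32s$. We claim that
$$R\le-\tfrac34y^p+(2y_0)^p. \tag{10}$$
If $y\ge y_0$, then $D=y-s$ and
$$R\le y^{p-1}\big(e^{2ps/y}-e^{\,y-2s-2ps/y}\big).$$
The first exponent is nonnegative. The second exceeds it by $y-2s-4ps/y\ge\frac34y$. Hence $R\le-\frac34y^p$.

If $y<y_0$, use $D_+=(y-s)_+$ and $e^{D-s}D_+^{p-1}\ge(1-s)D_+^{p-1}$ to get
$$R+\tfrac34y^p\le3ps(y_0+2s)^{p-2}+sy_0^{p-1}+\tfrac34y_0^p\le(2y_0)^p.$$
This proves (10).

To finish, note that $1-\frac34ph\le(1-\eta)^{3p/4}$, and that $\sum\rho e^sy^p\le\Psi(t)$ by (9). Also $e^{s/p}y_0\le\sqrt{1+2a}\;y_0\le C\xi$. For the last inequality, use $s\le2a$ when $a\le1$, and $s+\sqrt s\le Ca^{1/6}$ when $a\ge1$. This proves (8). ∎

*Proof of Theorem 3.3.* Fix $\tau\le T$. Suppose a nonnegative process satisfies $\mathbb E_tM(t+1)\le M(t)+g_t$, where the $g_t\ge0$ are deterministic and $M(1)+\sum_{t<\tau}g_t\le Q$. Then $M(t)+\sum_{t\le j<\tau}g_j$ is a nonnegative supermartingale. Consequently,
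$$\mathbb EM(\tau)\le Q,\qquad \Pr\Big[\max_{t\le\tau}M(t)\ge\lambda Q\Big]\le1/\lambda. \tag{11}$$
We verify the hypothesis for two processes, with $Q=\sum_i\rho_i(C\sigma_i(\tau))^p$.

First let $M_1(t)=e^{-pt/\tau}(t/\tau)^p\Phi(t)$, so that $M_1(1)=0$. Apply (7) with $\gamma=(t+1)/\tau$. Then $\gamma\eta=1/\tau$ and $\gamma a_i(t+1)=a_i(\tau)$. We may therefore take $g_t=\frac p\tau\sum_i\rho_i(C\sigma_i(\tau))^p$. The factor $p$ is absorbed into $C^p$.

Next let $M_2(t)=(t/\tau)^{3p/4}\Psi(t)$. Since $X_i(1)\le2s_i(1)$, we have $\Psi(1)\le\sum_i\rho_i(C\xi_i(1))^p$. Also $\xi_i(t)\le2(\tau/t)^{2/3}\sigma_i(\tau)$. By (8), the initial value and the increments total at most
$$\sum_{t\le\tau}\frac pt\Big(\frac t\tau\Big)^{p/12}\ \sum_i\rho_i(C\sigma_i(\tau))^p.$$
The first sum is at most $6p$, because $p/12\ge1/6$.

Part (i) now follows from (6) and the first inequality in (11).

For (ii), observe that $\rho_i\sigma_i^p$ is nonincreasing in $\rho_i$ when $p\ge2$. Thus $Q\le n\rho_{\min}(C\max_i\sigma_i(\tau))^p$. Let $p_0=2+\ln(n/\delta)$ and $\zeta=\sqrt{p_0/B}\le1$.

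Apply (11) to $M_2$ with $p=p_0$, $\tau=T$ and $\lambda=2/\delta$. Since $(n\lambda)^{1/p}\le e$, with probability at least $1-\delta/2$ we have, for all $i$ and $t$,
$$-\ln z_i(t)\le X_i(t)\le C\zeta(T/t)^{3/4}.$$

For each $j\ge0$ with $2^j\le T$, apply (11) to $M_1$ with $p=p_0+j$, $\tau=\lceil T/2^j\rceil$ and $\lambda=2^{j+2}/\delta$. The failure probabilities total at most $\delta/2$. If none of these bounds fails, then for $T/2^{j+1}<t\le T/2^j$,
$$z_i(t)\le1+C(w+w^2),\qquad w=\sqrt{(p_0+j)2^j/B}.$$
Therefore $\ln z_i(t)\le Cw\le C\zeta2^{3j/4}\le C\zeta(T/t)^{3/4}$. ∎

### 3.5 Smooth Delivery and Utility

We now restore exits and prove the main result. Let $S_i(t)$ be advertiser $i$'s spending before period $t$. Let $N_i(t)$ be the number of periods up to $t$ in which her bid is $1$.

**Theorem 3.5.** *Suppose the costs are i.i.d. and superlinear, and all advertisers run Algorithm 1 with $b_i(1)=1$ and $\eta_t=1/(t+1)$. Let $\epsilon,\delta\in(0,1/2]$ and*
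$$B\ge C\,\frac{\ln(n/\delta)}{\epsilon^2}.$$
*With probability at least $1-\delta$, the following hold for every advertiser $i$.*

1. *She is active in every period $t\le(1-\epsilon)T$.*
2. *For these $t$,*
$$\rho_i\,(t-N_i(t))-\epsilon B_i\le S_i(t)\le\rho_it+\epsilon B_i.$$
*If $b_i^*\le1/2$, then also $N_i(t)\le\epsilon T$.*
3. *Her final utility is at least $(1-\epsilon)B_i/b_i^*$. It is also at least $(1-\epsilon)B_i/\hat b_i$ for any hindsight equilibrium $\hat b$.*

*Proof.* The processes with and without exits agree until the first exit, so we analyze the latter. By Theorem 3.3(ii), with probability at least $1-\delta/2$,
$$|\ln z_i(t)|\le\zeta(T/t)^{3/4}\quad\text{for all }i,t,\qquad\text{where }\zeta=C\sqrt{\ln(n/\delta)/B}.$$
We may assume that $\zeta\ge B^{-1/2}$ and that $\zeta/\epsilon$ is below a small absolute constant. Fix an advertiser and drop her index, except on $B_i$. Since $B\le T$, both $1$ and $\rho(1+\ln T)$ are $O(\zeta B_i)$.

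Let $W(t)=\rho t/b(t)$. By (2),
$$W(t+1)=W(t)+\frac{c(t)}{b(t)}+\ell(t),$$
where $0\le\ell(t)\le\rho$, and $\ell(t)>0$ only if $b(t+1)=1$. Each increment of $W$ lies in $[0,1]$. Put $L(t)=\sum_{j<t}\ell(j)$. We claim that
$$S(t)+L(t)=\rho t+O(\zeta B_i). \tag{12}$$

Let $x_j=W(j+1)/W(j)-1$, so that $\rho jx_j=c(j)+b(j)\ell(j)$. Since $W(j)=\rho jz(j)/b^*$, summation by parts gives
$$\sum_{j<t}\rho j\ln(1+x_j)=\rho\sum_{j<t}j\ln\Big(1+\frac1j\Big)+\rho(t-1)\ln z(t)-\rho\sum_{j<t}\ln z(j).$$
By the bound on $|\ln z|$, the right side is $\rho t+O(\zeta B_i)$.

We next replace $\ln(1+x_j)$ by $x_j$. If $x_j>1$, then $W(j)<1$. Such periods contribute at most $2$ to $\sum\rho jx_j$, because $\rho jx_j\le W(j+1)-W(j)$. In all other periods $x_j\le2\ln(1+x_j)$. Hence the periods $j<\zeta T$ contribute $O(\zeta B_i)$ to either sum.

For $j\ge\zeta T$ we have $x_j\le1/(\rho j)\le\zeta$, so $\ln(1+x_j)\le x_j\le(1+\zeta)\ln(1+x_j)$. It follows that $\sum_{j<t}\rho jx_j=\rho t+O(\zeta B_i)$.

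Finally, $\ell(j)>0$ implies $b(j)\ge j/(j+1)$. Replacing $b(j)\ell(j)$ by $\ell(j)$ therefore changes the sum by at most $\rho\ln T$. This proves (12).

By (12), nobody exits by period $t^*=\lfloor(1-\epsilon/2)T\rfloor$, which gives item 1. The spending bounds follow from $0\le L(t)\le\rho N(t)$. If $b^*\le1/2$ and $b(t)=1$, then $\zeta(T/t)^{3/4}\ge\ln2$, which forces $t\le\epsilon T$. This gives item 2.

The value received before period $t^*$ is $W(t^*)-\rho-L(t^*)$. By (12), the utility at that time is at least
$$W(t^*)-O(\zeta B_i)\ge\big(1-\epsilon/2-O(\zeta)\big)B_i/b^*.$$
Utility never decreases afterwards, because bids are at most $1$.

For the hindsight comparison, a Chernoff bound shows that $\sum_tc_i^*(t)\le(1+\zeta)B_i$ for all $i$, with probability at least $1-\delta/2$. Suppose $\lambda=\max_ib_i^*/\hat b_i>1$, and let $A$ be the set of maximizers. Its members have $\hat b_i<1$, so they exhaust their budgets under $\hat b$. Summing (1) over the periods gives
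$$(1+\zeta)\sum_{i\in A}B_i\ge\lambda\sum_{i\in A}B_i.$$
Thus $B_i/\hat b_i\le(1+\zeta)B_i/b_i^*$ for all $i$, which completes item 3. ∎

## 4 Real-World Implementation

We consider two practical concerns raised in [14]: a mechanism that changes during the campaign, and budgets that are too small to pace.

### 4.1 Changing Markets

A constant gain discounts old observations. In the next theorem, the seller may change the distribution of auctions in response to the history, provided that the equilibrium moves slowly.

**Theorem 4.1.** *Suppose the costs are superlinear and their conditional law in period $t$ has an equilibrium $b^*(t)$, with $|\ln b_i^*(t+1)-\ln b_i^*(t)|\le\nu$ for all $i,t$. Let $\rho=\min_i\rho_i$ and $p=2+\ln(n/\delta)$. Suppose all advertisers run Algorithm 1 without exits, from any bids $b_i(1)\in[\rho_i,1]$, with a constant gain satisfying $16\nu\le\eta\le\rho/p$. Then for each $t$, with probability at least $1-\delta$,*
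$$\max_i\Big|\ln\frac{b_i(t)}{b_i^*(t)}\Big|\le\frac{2\nu}\eta+C\sqrt{\frac{p\eta}\rho}+\frac C\rho\,e^{-3\eta(t-1)/4}.$$

*Proof.* Take $\gamma=1/8$ in Lemma 3.4. Both potentials then contract by at least the factor $e^{-3p\eta/4}$. As before, the smallest target contributes most to the additive terms, which total at most $p\eta\,n\rho\,(C\sqrt{p\eta/\rho})^p$. Initially $\Phi+\Psi\le n\rho(C/\rho)^p$. Iterating gives
$$\mathbb E[\Phi(t)+\Psi(t)]\le n\rho\Big[\big(C\sqrt{p\eta/\rho}\big)^p+\big(C\rho^{-1}e^{-3\eta(t-1)/4}\big)^p\Big].$$
Markov's inequality, the bound $(n/\delta)^{1/p}\le e$ and (6) finish the proof. ∎

If $0<\nu p/\rho\le16^{-3}$, the gain $\eta=(\nu^2\rho/p)^{1/3}$ gives long-run error $O((\nu p/\rho)^{1/3})$. Since the starting bids are arbitrary, the theorem also bounds the recovery time after an abrupt change of mechanism.

### 4.2 Subthreshold Budgets

Below the threshold of Theorem 3.5, even central control cannot help. An *online allocator* knows the distribution and sees each auction as it arrives. It assigns the impression irrevocably, possibly in fractions, at any price no lower than the reserve.

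**Theorem 4.2.** *For every sufficiently large even $n$ and every integer $B\ge\ln n$, there is an i.i.d. first-price market with all budgets equal to $B$ that has the following property. Under any online allocator, with probability at least $0.9$, some advertiser's utility is at most*
$$\Big(1-c_0\sqrt{\frac{\ln n}B}\Big)\min\Big\{\frac B{b_i^*},\frac B{\hat b_i}\Big\}.$$

One might still hope for a guarantee in which each advertiser's error depends only on her own budget. Call a rule a *cost-feedback rule* if its bids depend only on $n$, $T$, the advertiser's budget, her past costs and random coins. The coins may be shared between advertisers.

**Theorem 4.3.** *Let $B\ge1$, let $T\ge16B$ be sufficiently large, and let $n\ge T^5$. Consider $n$ small advertisers with budget $B$ and one large advertiser with budget $T/8$. For any cost-feedback rules, there is an i.i.d. first-price market in which, with probability at least $0.9$, one of the following occurs.*

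1. *Some small advertiser wins nothing and has at most half her equilibrium utility.*
2. *The large advertiser loses at least a $c_0\ln n/B$ fraction of her equilibrium utility.*

For example, take $n=T^5$ and $B=\ln^2n$. A version of Theorem 3.5 based on each advertiser's own budget would exclude the first outcome. It would also limit the large advertiser's loss to $O(\sqrt{\ln n/T})$, whereas the second outcome makes it $\Omega(1/\ln n)$. No such version can hold.

The reason is that small advertisers must overbid for a while to discover their prices, and during that time they raise the price for others.

## 5 Conclusion

In i.i.d. first-price markets, the damped ratio rule serves all advertisers to accuracy $\epsilon$ once every budget is of order $\log n/\epsilon^2$ times the largest value available in a period. No online allocator achieves a smaller order. The steepness of the cost function, which governs the stability of the undamped rule, does not enter the bound.

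The analysis requires superlinear costs and a common gain sequence, and it is strongest when bids are updated often. We have not determined the best possible guarantee for a very large advertiser among small ones. Our bounds leave a gap between $\log n/B$ and $\sqrt{\log n/B}$.

## A Omitted Proofs

### A.1 Proof of Theorem 4.2

Let $T=4B$ and $D=c_1\sqrt{B\ln n}$, where $c_1\le1/10$ is a small constant. Divide the advertisers into independent pairs.

In every period, each pair is offered one impression with reserve price $1/2$. With probability $D/B$ it is *shared*, and both members value it at $1$. Otherwise it is *private* to a uniformly random member, who alone values it at $1$. The equilibrium bids are $1/2$, and the equilibrium utilities are $2B$.

Complete the allocator's decisions by crediting any wasted fraction to a member who values it. An advertiser credited with $N$ impressions has utility at most $B+N/2$. The two counts in a pair sum to $4B$.

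Fix a pair. For each half $h\in\{1,2\}$ of the campaign, let $H_h$ be the number of shared impressions. Let $P_h$ be the number private to the first member minus the number private to the second. For large $n$, Chebyshev's inequality shows that the event
$$G=\{H_1\ge D,\ |P_1|\le D/4\}$$
has probability at least $1/2$.

Condition on the allocator's coins and on the first half for all pairs. Relabel the members so that the first has been credited with at least as much as the second. Consider the event
$$E=\{H_2+D/4\le P_2\le H_2+3D/4\}.$$

By Markov's inequality, $H_2\le4D$ with probability at least $1/2$. Given such an $H_2$, the variable $P_2$ is a sum of between $B$ and $2B$ fair signs. By Stirling's formula, it takes each value $x$ of the correct parity with $|x|\le B/2$ with probability at least $c_0B^{-1/2}e^{-Cx^2/B}$.

For large $n$, the interval defining $E$ contains at least $\sqrt B$ such values, all at most $5D\le B/2$. Hence $\Pr[E]\ge n^{-1/2}$, if $c_1$ is small and $n$ is large.

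The events $G$ are independent across pairs, and the events $E$ are conditionally independent. The probability that no pair satisfies both is at most $(1-n^{-1/2}/2)^{n/2}\le0.1$.

Take a pair that satisfies both. Since $|P_1+P_2|\le H_1+H_2$, its impressions can be divided equally in hindsight. Its hindsight bids are therefore $1/2$, with utilities $2B$.

Online, the first member finishes ahead by at least $P_2-H_2\ge D/4$. The second is credited with at most $2B-D/8$ impressions, so her utility is at most $2B-D/16$. ∎

### A.2 Proof of Theorem 4.3

We construct a random market. A fixed market with the stated property then exists by averaging.

Let $q=8B/T\le1/2$, and draw $r_1,\dots,r_n$ independently and uniformly from $[1/4,1/2]$. Each period contains the following auctions.

- Independently with probability $q$, small advertiser $j$ has a private auction with value $1/2$ and reserve $r_j/2$.
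- There is one common auction with reserve $1/8$. The large advertiser values it at $1$, and small advertiser $j$ values it at $1/(8r_j)\le1/2$.

In equilibrium, the large advertiser bids $1/8$, takes every common auction and has utility $T$. Small advertiser $j$ bids $r_j$, spends her budget on private auctions and has utility $B/r_j\ge2B$. If she wins nothing, her utility is $B$.

To win a common auction, the large advertiser must match the reserve and all small bids. Her utility is therefore at most
$$T-\frac14\sum_t\max_j\,(b_j(t)-r_j)_+. \tag{13}$$

Fix all coins. Let $\beta_j(t)$ be the bid that $j$ would submit in period $t$ if all her earlier costs were zero. Call $j$ *unlucky until $t$* if she had no private auction in any period $u<t$ with $\beta_j(u)\ge r_j$. These events are independent across advertisers.

An advertiser who is unlucky until $t$ has paid nothing and bids $\beta_j(t)$, unless her first cost came from a common auction. Almost surely the numbers $\beta_j(u)/r_j$ are distinct in each period. So there are at most $T$ such exceptions in total.

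Let $K=\lfloor\ln n/(8q)\rfloor\ge1$, and let $\tilde\beta_j$ be $\beta_j$ truncated to $[1/4,1/2]$. Form a list consisting of $K$ copies of $1/4$ and the numbers $\tilde\beta_j(1),\dots,\tilde\beta_j(t-1)$. Let $\mu_j(t)$ be its $K$-th largest entry. Given any $r_j>\mu_j(t)$, advertiser $j$ is unlucky until $t$ with probability at least $(1-q)^K\ge n^{-1/4}$.

*Case 1: at least $n/2$ advertisers have $\mu_j(T+1)\le3/8$.* Each of them is unlucky throughout with probability at least $n^{-1/4}/2$. The expected number who are unlucky is at least $n^{3/4}/4\ge4T$. By a Chernoff bound, more than $T$ are unlucky with probability at least $0.9$. One of them wins nothing.

*Case 2: at least $n/2$ advertisers have $\mu_j(T+1)>3/8$.* Put
$$d_j(t)=(\tilde\beta_j(t)-\mu_j(t))_+,\qquad \bar d(t)=\frac1n\sum_jd_j(t).$$
In period $t$, the sum of the $K$ largest entries of $j$'s list increases by exactly $d_j(t)$. Therefore
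$$\sum_td_j(t)\ge K\big(\mu_j(T+1)-1/4\big),\qquad\text{and so}\qquad \sum_t\bar d(t)\ge K/16.$$
Call $t$ *heavy* if $\bar d(t)\ge K/(32T)$. Heavy periods contribute at least $K/32$ to the last sum.

Fix a heavy period. Since $d_j\le1/4$, at least $2n\bar d$ advertisers have $d_j\ge\bar d/2$. Each of them, independently with probability at least $\bar d\,n^{-1/4}$, has $r_j\in(\mu_j,\mu_j+\bar d/4]$ and is unlucky until $t$. The expected number of such advertisers is at least
$$2\bar d^{\,2}n^{3/4}\ge\frac{2n^{3/4}}{(32T)^2}\ge4T.$$

By Chernoff and union bounds, with probability at least $1-Te^{-T/2}\ge0.9$ there are more than $T$ of them in every heavy period. One of them then bids $b_j(t)\ge r_j+\bar d(t)/4$. By (13), the large advertiser loses at least $K/512\ge c_0T\ln n/B$. ∎
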